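# Minimax rates and an ancilla threshold for optimal quantum detector tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive tomography reconstructs a quantum detector with infidelity $O(1/N)$ from $N$ uses, the same scaling as for a quantum state. We determine the cost hidden in this scaling, for protocols that use the detector once at a time and keep only classical data between uses. Consider $n$-outcome detectors in dimension $d$ whose elements have rank at most $r$, where $n\ge2$ and $3\le r\le d\le nr$. For a small worst-case mean infidelity $\varepsilon$, we prove that $\Theta(\min\{n^2r^3/\varepsilon,\ ndr^2/\varepsilon^2\})$ adaptively chosen probes are necessary and sufficient. An entangled ancilla of dimension $\min\{d,4r\}$ reduces this number to $\Theta(ndr^2/\varepsilon)$. The constants are absolute, so a single ancilla gives an unbounded advantage. For fixed $d$ and $r\ge2$ we also locate the threshold exactly: the optimal asymptotic coefficient of $1/N$ grows as $n^2$ if the ancilla dimension is below $r$, and as $n$ otherwise.

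## I. Introduction

Every quantum experiment ends in a detector. Quantum detector tomography (QDT) reconstructs its positive operator-valued measure (POVM) from the responses to known probe states [1]. Born's rule treats states and POVM elements symmetrically, so QDT is usually viewed as the dual of quantum state tomography (QST).

In QST, the infidelity is sensitive to small eigenvalues, and adaptivity improves its worst-case scaling from $1/\sqrt N$ to $1/N$ [2]. Adaptive single-copy measurements learn a rank-$r$ state in dimension $d$ to infidelity $\varepsilon$ from $dr^2/\varepsilon$ copies, up to logarithms [3,4]. Duality then suggests that $ndr^2/\varepsilon$ uses should suffice for a detector with $n$ such elements.

Xiao et al. [5] recently treated states, detectors and processes within one formalism. They characterized the estimators with infidelity $O(1/N)$ and, improving on Ref. [6], gave a two-step QDT algorithm that attains this scaling with $nd$ adaptive probe states. Three questions remain.

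(i) *What is the optimal infidelity of QDT?* The guarantee in Ref. [5] holds for each fixed detector, with a constant that depends on its eigenvalue gaps. Tight bounds for QDT are known in operational and average-case distances [7], but only among nonadaptive protocols.

(ii) *Must each outcome have its own probes?* The adaptive step of Ref. [5] divides the budget among the $n$ elements. Combining this division with Refs. [3,4] costs about $n^2dr^2/\varepsilon$ uses, which is $n$ times the value suggested by duality.

(iii) *Is an ancilla needed?* Entanglement helps to discriminate measurements [8]. For tomography of general channels in diamond norm without quantum memory, however, neither ancillas nor adaptivity improve the rate [9]. Ref. [10] asks whether ancillas are needed in that norm at low Kraus rank.

We answer all three questions for the infidelity of detectors. For $r\ge3$, the value suggested by duality is correct with a large enough ancilla. Without one, it must be multiplied by $\min\{nr/d,1/\varepsilon\}$. At high precision the outcomes compete for probes, and one probe can serve about $d/r$ of them. We prove that no protocol can share probes better in the worst case, and we construct a protocol that attains this rate for every detector.

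## II. Results

### A. Preliminaries and the worst-case infidelity of detector tomography

Throughout, $n\ge2$ and $2\le r\le d\le nr$. Let $\mathcal P$ be the set of POVMs $P=(P_1,\dots,P_n)$ on $\mathbb C^d$ with $\operatorname{rank}P_i\le r$. The condition $d\le nr$ says that $\mathcal P$ is nonempty, and $r=d$ gives all detectors. We use the detector fidelity of Refs. [5,11],

$$
F(\hat P,P)=\Big(\frac1d\sum_{i=1}^n\operatorname{Tr}\sqrt{\sqrt{\hat P_i}\,P_i\sqrt{\hat P_i}}\Big)^2 .
$$

A protocol with ancilla dimension $a$ repeats the following $N$ times. It prepares a state on $\mathbb C^d\otimes\mathbb C^a$, sends the first system to the detector, reads the outcome, and measures the ancilla. Every choice may be random and may depend on all earlier data, including the outcome just read. No quantum system is kept between uses. Ordinary adaptive QDT is the case $a=1$.

The protocol outputs a POVM $\hat P$. Define

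$$
R_a(N)=\inf_{\text{protocols}}\ \sup_{P\in\mathcal P}\ \mathbb E\,[1-F(\hat P,P)] .
$$

The symbols $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$.

### B. The optimal infidelity without an ancilla

Our main result is the following. Lower bounds are proved in Supplementary Section II and upper bounds in Supplementary Section III.

**Theorem 1.** *Let*

$$
\psi(N)=\min\Big\{1,\ \sqrt{\frac{ndr^2}{N}},\ \frac{n^2r^3}{N}\Big\}.
$$

*If $r\ge3$, then for every $N\ge1$,*

$$
c\,\psi(N)\le R_1(N)\le C\,\psi(N).
$$

*If $r=2$, the upper bound is the same, and the lower bound holds after division by $\log(2en/d)$.*

Thus, for $r\ge3$ and $\varepsilon$ below an absolute constant, the optimal number of probes is

$$
\Theta\Big(\frac{ndr^2}{\varepsilon}\,\min\Big\{\frac{nr}{d},\frac1\varepsilon\Big\}\Big).\tag{1}
$$

Static random probes attain the square-root term in $\psi$. For $r\ge3$, adaptivity therefore improves the worst case by at most a constant factor until $N$ reaches the order $n^3r^4/d$. Beyond that point the infidelity is of order $n^2r^3/N$, which does not involve the dimension.

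### C. A threshold for ancilla-assisted detector tomography

**Theorem 2.** *For $n\ge2$ and $2\le r\le d\le nr$, the following hold.*

*(i) For all $a$ and $N$, $R_a(N)\ge c\min\{1,ndr^2/N\}$. If $a\ge\min\{d,4r\}$, then $R_a(N)\le C\min\{1,ndr^2/N\}$.*

*(ii) If $a\ge r$, then $R_a(N)\le C_d\,n/N$.*

*(iii) If $a<r$, then*

$$
\liminf_{N\to\infty}N R_a(N)\ \ge\ c\,\frac{n^2(r-a)^3(d-a)}{ad}.
$$

Fix $d$, $r$ and $a$. By Theorems 1 and 2, the lower and upper limits of $NR_a(N)$ are both

$$
\Theta(n^2)\quad\text{if }a<r,\qquad\qquad \Theta(n)\quad\text{if }a\ge r .
$$

For qubit detectors, one Bell pair per use changes the coefficient from order $n^2$ to order $n$. For unrestricted detectors in dimension $d$, an ancilla of dimension $d-1$ still leaves it quadratic in $n$.

## III. Discussion

The symmetry of Born's rule does not make QDT statistically equivalent to QST. An ordinary probe is chosen before the outcome is known, so it must be suited to many elements at once. An ancilla lets the experimenter steer the probe afterwards. For $r\ge3$, the value of this delay at high precision is, up to constants, the redundancy $nr/d$: the total allowed rank of the elements divided by the dimension. For example, unrestricted detectors with $n=d\ge3$ outcomes require $\Theta(d^5/\varepsilon)$ uses without an ancilla when $\varepsilon\le c/d$, and $\Theta(d^4/\varepsilon)$ with an ancilla of dimension $d$.

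These are worst-case statements, and particular detectors can be easier. We have not optimized constants or classical running time. A logarithmic gap remains for $r=2$ at finite $N$, although Theorem 2(iii) closes it as $N\to\infty$. The optimal dependence on $d$ and $r$ is open for $1<a<\min\{d,4r\}$. Probes entangled across several uses lie outside our model.

## IV. Methods

### A. Adaptive detector tomography with shared probes

The faint part of an element is best seen with probes orthogonal to its estimated support. This principle is familiar from adaptive QST [2–4,12]. We apply it to random groups of elements, using probes orthogonal to all the estimated supports in a group.

The obstacle is that the supports of other group members can hide the directions that one element needs. We show that the frequently hidden directions lie in one common subspace of at most half the dimension, apart from a small known subspace for each element. Repeating the construction inside the common subspace has a geometrically decreasing cost.

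**Algorithm 1: Adaptive QDT with shared probes**

Start from $Q_i=0$. For $M=2,4,8,\dots$, while the budget permits, perform two steps.

1. **Shared support estimation.** Use at most $M$ shared probes to enlarge the range of each $Q_i$ to a subspace $U_i$ (Proposition 1).
2. **Estimation on the support.** For each $i$, use at most $M/n$ probes in $U_i$ to update $Q_i$ (Lemma 3). Keep its $r$ largest eigenvalues.

**Normalization.** As in Ref. [5], return $\hat P_i=S^{-1/2}Q_iS^{-1/2}$ with $S=\sum_iQ_i$. Singular $S$ is treated in Supplementary Section I-A.

### B. Ancilla-assisted detector tomography

Suppose that the ancilla is maximally entangled with a subspace $E$. After outcome $i$, measuring the ancilla selects a probe in $E$ suited to $P_i$, so every use serves all elements. For $a=4r$ we choose $E$ at random. For $a=r$ we prove that compressions to finitely many $r$-dimensional subspaces determine a rank-$r$ operator stably in Bures distance.

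### C. Hard families of detectors

In our main hard family, each element has a known bright part and an unknown faint Gaussian part of relative weight at most about $\gamma$. For $r\ge3$, the information in one ancilla-free probe is of order at most $d/r+\gamma n$. The first term counts the bright parts to which the probe can be nearly orthogonal. The second collects the weak signals from the other outcomes. These terms produce the two regimes of Eq. (1).

Bounding the trace of the Fisher information goes back to Gill and Massar [13]. Its combination with log-Sobolev inequalities is due to Ref. [14] and was used for tomography in Refs. [10,15,16]. Ref. [10] also uses normalized Gaussian perturbations of Kraus operators. The ingredient we add is the bound on how many outcomes one probe can serve.

## References

1. J. S. Lundeen et al., Nat. Phys. **5**, 27 (2009).
2. D. H. Mahler et al., Phys. Rev. Lett. **111**, 183601 (2013).
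3. S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, arXiv:2206.05265.
4. S. T. Flammia and R. O'Donnell, Quantum **8**, 1381 (2024).
5. S. Xiao et al., *Unified formalism and adaptive algorithms for optimal quantum state, detector and process tomography*, arXiv:2509.05988.
6. S. Xiao, Y. Wang, D. Dong and J. Zhang, Automatica **141**, 110296 (2022).
7. L. Zambrano, S. Ramos-Calderer and R. Kueng, arXiv:2507.04500.
8. C. Datta, T. Biswas, D. Saha and R. Augusiak, arXiv:2012.07069.
9. C. Bravo-Prieto, W. Gong and A. A. Mele, arXiv:2607.13476.
10. K. Chen and A. Oufkir, arXiv:2609.23752.
11. Z. Hou et al., Nat. Commun. **9**, 1414 (2018).
12. G. I. Struchalin et al., Phys. Rev. A **98**, 032330 (2018).
13. R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).
14. E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, Proc. IEEE ISIT (2019).
15. U. Keskin, J. Luo, M. Majid and M. Radzihovsky, arXiv:2609.05718.
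16. A. Nayak and X. Zhou, arXiv:2609.10514.
17. R. Bhatia, T. Jain and Y. Lim, Expo. Math. **37**, 165 (2019).
18. R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
19. M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, J. Phys. A **53**, 204001 (2020).
20. M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).
21. L. Gross, Am. J. Math. **97**, 1061 (1975).
22. T. Sarlós, Proc. FOCS, 143 (2006).

# Supplemental Material

## Notation

The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. The smallest singular value is $s_{\min}$. For a subspace $U$, $\Pi_U$ is its projector, and $G\ominus U$ is its orthogonal complement in a larger subspace $G$. For a matrix $A$, put

$$\operatorname{dist}(A,U)=\|(I-\Pi_U)A\|.$$

A Gaussian matrix of variance $v$ has independent circular complex Gaussian entries with mean square $v$. It is *standard* if $v=1$.

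## I. Preliminaries on detector tomography

### A. The Bures distance

For $P=AA^\dagger$ and $Q=BB^\dagger$, with $A$ and $B$ of equal size, the Bures distance is $b(P,Q)=\min_O\|A-BO\|$, where $O$ ranges over unitaries. It is a metric, and $b^2=\operatorname{Tr}P+\operatorname{Tr}Q-2\|\sqrt P\sqrt Q\|_1$ [17]. The definition gives

$$
b(TPT^\dagger,TQT^\dagger)\le\|T\|_{\rm op}\,b(P,Q),\qquad
\|P-Q\|\le(\|P\|_{\rm op}^{1/2}+\|Q\|_{\rm op}^{1/2})\,b(P,Q),\tag{S1}
$$

$$
\operatorname{dist}(\sqrt P,\operatorname{ran}Q)\le b(P,Q),\qquad
b(P,\Pi_UP\Pi_U)\le\operatorname{dist}(\sqrt P,U).\tag{S2}
$$

The Powers–Størmer inequality gives $b^2(P,Q)\le\|P-Q\|_1$. Comparing $P=AA^\dagger$ and $Q\ge0$ with $(A+X)(A+X)^\dagger$ therefore shows that

$$
Q-P=AX^\dagger+XA^\dagger+R\quad\Longrightarrow\quad b^2(P,Q)\le4\|X\|^2+2\|R\|_1 .\tag{S3}
$$

For $n$-tuples, put $\mathcal D^2(P,Q)=\sum_ib^2(P_i,Q_i)$. For POVMs, $\mathcal D^2=2d(1-\sqrt F)$, so

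$$
\mathcal D^2/(2d)\le1-F\le\mathcal D^2/d .\tag{S4}
$$

We use two corrections. Each at most doubles the distance to any $P\in\mathcal P$.

First, keeping the $r$ largest eigenvalues gives a nearest operator of rank at most $r$, by the Eckart–Young theorem.

Second, let $Q_i=Z_iZ_i^\dagger$ with $Z_i$ of size $d\times r$. A polar factor $W$ of $Z=(Z_1,\dots,Z_n)$ is a nearest matrix to $Z$ satisfying $WW^\dagger=I$. Hence $\hat P_i=W_iW_i^\dagger$ defines a member of $\mathcal P$ with $\mathcal D(\hat P,Q)\le\mathcal D(P,Q)$. When $ZZ^\dagger$ is invertible, this is the normalization in Algorithm 1.

### B. Gaussian matrices

A standard $m\times k$ Gaussian matrix $\Gamma$ satisfies [18]

$$
(\mathbb E\|\Gamma\|_{\rm op}^{2p})^{1/p}\le C(m+k+p),\qquad p\ge1.\tag{S5}
$$

We also need a standard negative-moment bound.

**Lemma 1.** *If $k\ge2m$ and $p=k-m$, then $(\mathbb E\,s_{\min}(\Gamma)^{-2p})^{1/p}\le C/k$.*

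*Proof.* Let $u$ be an independent uniform unit vector. The reciprocal of $u^\dagger(\Gamma\Gamma^\dagger)^{-1}u$ is distributed as the squared distance of one row from the span of the others. It has the Gamma law of shape $p+1$, so $\mathbb E(u^\dagger(\Gamma\Gamma^\dagger)^{-1}u)^p=1/p!$.

Let $w$ be a lowest unit eigenvector of $\Gamma\Gamma^\dagger$. Then $u^\dagger(\Gamma\Gamma^\dagger)^{-1}u\ge s_{\min}^{-2}|u^\dagger w|^2$, and $\mathbb E_u|u^\dagger w|^{2p}=\binom{k-1}{p}^{-1}\ge4^{-p}$. Thus $\mathbb E s_{\min}^{-2p}\le4^p/p!\le(4e/p)^p$. ∎

### C. Single uses and trials

We may take input states to be pure and ancilla effects to have rank one, since refinement only adds information. Write the input as $\sum_jXe_j\otimes e_j$, where $X$ is $d\times a$ and $\|X\|=1$. Outcome $i$ followed by the effect $\bar w\bar w^\dagger$ has probability $(Xw)^\dagger P_i(Xw)$. For each $i$, the weights $\|Xw\|^2$ have total mass one. A use is therefore equivalent to observing a pair $(i,x)$ with law

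$$
x^\dagger P_ix\ \mu_i(dx).\tag{S6}
$$

Here the $\mu_i$ are known probability measures on the unit sphere of a common subspace $E$, with $\dim E\le a$.

A *trial of $P$ with law $\mu$*, where $0\le P\le I$, returns $x$ with probability $x^\dagger Px\,\mu(dx)$ and otherwise returns nothing. We realize trials in two ways.

* An ordinary probe drawn from $\mu$ is a trial of every $P_i$, with the same law.
* Call $\mu$ *isotropic on $E$* if $\int xx^\dagger d\mu=\Pi_E/\dim E$. Let $\dim E\le a$, and let every $\mu_i$ be isotropic on $E$. Entangle the ancilla maximally with $E$. After outcome $i$, measure the POVM $(\dim E)\,\bar x\bar x^\dagger\mu_i(dx)$, written in a basis of $E$. This is a trial of every $P_i$, each with its own law $\mu_i$.

For a real $M>0$, "$M$ trials" means $\lfloor M\rfloor$ independent trials. In the next two lemmas, the zero estimate proves the claim when $M<1$. Otherwise rounding $M$ changes only the constants.

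### D. Two estimators

The first estimator is projected least squares, with the analysis of Ref. [19].

**Lemma 2.** *Let $U$ have dimension $m\ge1$, and let $R=\Pi_UP\Pi_U$ have rank at most $r$. From $M$ trials with the uniform law on $U$, one obtains $\hat R\ge0$ on $U$, of rank at most $r$, with*

$$
\mathbb E\|\hat R-R\|_1\le Cr\Big(m\sqrt{\operatorname{Tr}R/M}+m^2/M\Big).\tag{S7}
$$

*For $L=\operatorname{ran}\hat R$ and every $0<\eta\le1$,*

$$
\mathbb E\operatorname{Tr}[R(I-\Pi_L)]\le\eta^2\operatorname{Tr}R+\frac{Cr^2m^2}{\eta^2M}.\tag{S8}
$$

*Proof.* Record $m((m+1)xx^\dagger-\Pi_U)$ when a trial returns $x$, and zero otherwise. For uniform $x$,

$$\mathbb E[(x^\dagger Rx)xx^\dagger]=\frac{R+(\operatorname{Tr}R)\Pi_U}{m(m+1)},$$

so the average record $\tilde R$ is unbiased.

Let $\xi$ be the quadratic form of one record at a fixed unit vector $u\in U$. We have $\mathbb E(x^\dagger Rx)^2\le2(\operatorname{Tr}R/m)^2$ and $\mathbb E|u^\dagger x|^{2p}\le p!/m^p$. Cauchy–Schwarz gives

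$$\mathbb E|\xi|^p\le p!\,C^pm^{p-1}\operatorname{Tr}R,\qquad p\ge2 .$$

Bernstein's inequality thus applies with variance $Cm\operatorname{Tr}R$ and scale $Cm$. A union bound over a $1/4$-net of at most $9^{2m}$ unit vectors yields

$$\mathbb E\|\tilde R-R\|_{\rm op}\le C\big(m\sqrt{\operatorname{Tr}R/M}+m^2/M\big).$$

Let $\hat R$ be a nearest positive semidefinite operator of rank at most $r$ in operator norm. Then $\|\hat R-R\|_1\le4r\|\tilde R-R\|_{\rm op}$, which proves (S7). Since $\hat R(I-\Pi_L)=0$, we have $\operatorname{Tr}[R(I-\Pi_L)]\le\|\hat R-R\|_1$. The arithmetic–geometric mean inequality gives (S8). ∎

The second estimator improves a previous estimate without any spectral assumption.

**Lemma 3.** *Let $0\le P\le I$ act on $\mathbb C^m$, and let $\sigma\ge0$ be known. There is an isotropic law, depending only on $\sigma$, for which $M$ trials give $Q\ge0$ with*

$$
\mathbb E\,b^2(Q,P)\le\eta^2b^2(\sigma,P)+\frac{Cm^4}{\eta^6M}\qquad(0<\eta\le1).
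$$

*Proof.* Work in an eigenbasis of $\sigma$. With probability $1/2$, choose a uniform basis vector. Otherwise choose $(e_j+\omega e_k)/\sqrt2$, uniformly over $j<k$ and $\omega\in\{\pm1,\pm\mathrm i\}$. For $m=1$, use $e_1$ alone. This law is isotropic and gives each of its vectors probability at least $1/(4m^2)$.

The rescaled count of $x$ is an unbiased estimate of $x^\dagger Px$, with variance at most $4m^2x^\dagger Px/M$. Polarization gives a Hermitian estimate $\tilde P=P+Z$ with

$$\mathbb E|Z_{jk}|^2\le Cm^2(P_{jj}+P_{kk})/M .$$

Put $\Lambda=\operatorname{diag}(\sqrt{P_{jj}})$ and $X_{jk}=Z_{jk}/(\Lambda_{jj}+\Lambda_{kk})$, with $0/0=0$. Then $Z=\Lambda X+X\Lambda$ and $\mathbb E\|X\|^2\le\delta:=Cm^4/M$.

Let $\beta=b(\sigma,P)$, and choose $A$ with $AA^\dagger=P$ and $\|A-\sqrt\sigma\|=\beta$. Comparing row norms gives $\|\Lambda-\sqrt\sigma\|\le\beta$. Define the continuous convex function

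$$
\mathcal K(\Delta)=\min\{\|Y\|^2+\|R\|_1:\ \Delta=\sqrt\sigma\,Y^\dagger+Y\sqrt\sigma+R\}.
$$

It is even, and $\mathcal K(\Delta+\Delta')\le2\mathcal K(\Delta)+2\mathcal K(\Delta')$. Taking $Y=X$ gives $\mathcal K(Z)\le\|X\|^2+2\beta\|X\|$.

Let $Q$ minimize $\mathcal K(Q-\tilde P)$ over $0\le Q\le I$. Then $\kappa:=\mathcal K(Q-P)\le4\mathcal K(Z)$, so $\mathbb E\kappa\le4\delta+8\beta\sqrt\delta$. In an optimal decomposition of $Q-P$, replacing $\sqrt\sigma$ by $A$ increases $\|R\|_1$ by at most $2\beta\|Y\|$. By (S3), $b^2(Q,P)\le4\kappa+4\beta\sqrt\kappa$. Hence

$$\mathbb E\,b^2(Q,P)\le C(\delta+\beta\delta^{1/2}+\beta^{3/2}\delta^{1/4}),$$

and Young's inequality completes the proof. ∎

## II. On the optimal scaling of infidelity: lower bounds

### A. An information inequality

**Lemma 4.** *Let $B,B'$ be independent Gaussian matrices of variance $v$. Let $B\mapsto P(B)\in\mathcal P$ be smooth and $3$-Lipschitz from $\|\cdot\|$ to $\mathcal D$. Suppose that every subspace $E$ of dimension at most $a$ satisfies*

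$$
\sum_i\ \sup_x\ \big\|\nabla_B\sqrt{x^\dagger P_i(B)x}\,\big\|^2\le\Phi(B),
$$

*where $x$ ranges over the unit vectors of $E$ with $x^\dagger P_i(B)x>0$. Then every protocol with ancilla dimension $a$ obeys*

$$
\mathbb E\,\mathcal D(\hat P,P(B))\ge\tfrac12\mathbb E\,\mathcal D(P(B),P(B'))-3v\sqrt{N\,\mathbb E\Phi(B)} .
$$

*Proof.* Gradients refer to the real and imaginary parts of $B$. By (S6), the transcript $z$ has likelihood $\prod_{k=1}^Nx_k^\dagger P_{i_k}(B)x_k$ with respect to a finite measure independent of $B$. Given the past, the score of each use has mean zero and mean squared norm at most $4\Phi(B)$. Outcomes of probability zero do not affect the first statement, because a smooth nonnegative function has zero gradient at its zeros. The full score therefore has mean squared norm at most $4N\Phi(B)$.

Let $\pi$ be the prior, and let $h_z$ be the posterior density relative to $\pi$. We have shown that

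$$\mathbb E_z\int\|\nabla\sqrt{h_z}\|^2d\pi\le N\,\mathbb E\Phi .$$

Talagrand's inequality [20] states that $W_2^2(h\pi,\pi)\le v\int h\log h\,d\pi$, where $W_2$ is the quadratic Wasserstein distance. Gross's inequality [21] states that $\int h\log h\,d\pi\le v\int\|\nabla\sqrt h\|^2d\pi$. Together they give $\mathbb E_zW_2(h_z\pi,\pi)\le v\sqrt{N\mathbb E\Phi}$.

For fixed $z$, the function $B\mapsto\mathcal D(\hat P(z),P(B))$ is $3$-Lipschitz. Its posterior and prior means thus differ by at most $3W_2(h_z\pi,\pi)$. By the triangle inequality, its prior mean is at least $\frac12\mathbb E\mathcal D(P(B),P(B'))$. ∎

Both of our hard families have the form

$$
P_i=S^{-1/2}Z_iZ_i^\dagger S^{-1/2},\qquad Z=(Z_1,\dots,Z_n),\qquad S=ZZ^\dagger\ge I.\tag{S9}
$$

In singular-vector bases of $Z$, with singular values $s_j\ge1$, differentiation gives

$$
\delta(S^{-1/2})_{jk}=-\frac{\delta S_{jk}}{s_js_k(s_j+s_k)},\qquad
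\delta S_{jk}=s_k\,\delta Z_{jk}+s_j\,\overline{\delta Z_{kj}} .
$$

Consequently,

$$
\|\delta(S^{-1/2})\|\le\tfrac12\|\delta S\|,\qquad\|\delta(S^{-1/2}Z)\|\le\|\delta Z\| .\tag{S10}
$$

For the second bound, note that the $(j,k)$ entry of $\delta(S^{-1/2}Z)$ equals $(\delta Z_{jk}-\overline{\delta Z_{kj}})/(s_j+s_k)$ for $k\le d$, and $\delta Z_{jk}/s_j$ for $k>d$.

### B. Detectors with bright and faint parts

Write $r=s+t$ with $1\le t\le s$, and assume $ns\ge d$. Fix $A=(A_1,\dots,A_n)$ with $d\times s$ blocks and $AA^\dagger=I$. For $0<\gamma\le1$, let $B=(B_1,\dots,B_n)$ have $d\times t$ blocks and be Gaussian of variance $v=\gamma/(ns)$. Define $P(B)\in\mathcal P$ by (S9) with $Z_i=(A_i,B_i)$, so that $S=I+BB^\dagger$. Put

$$
f_i(y)=\frac{\|B_i^\dagger y\|^2}{\|A_i^\dagger y\|^2+\|B_i^\dagger y\|^2},\qquad
\Psi_a(\gamma)=\mathbb E\sup_{1\le\dim E\le a}\ \sum_i\ \sup_{0\ne y\in E}f_i(y),
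$$

with $f_i=1$ where the denominator vanishes.

**Lemma 5.** *There is an absolute $c_0>0$ such that the conditions*

$$
\gamma\le c_0\frac{d-s}{d},\qquad \gamma N\big(\Psi_a(\gamma)+\gamma n\big)\le c_0\,n^2st(d-s)\tag{S11}
$$

*imply $R_a(N)\ge c\,\gamma\,t(d-s)/(sd)$.*

*Proof.* The Lipschitz hypothesis of Lemma 4 follows from (S10). By (S5), $\mathbb E\|B\|_{\rm op}^4\le C\gamma^2$.

*Information.* For a unit vector $x$, put $y=S^{-1/2}x$. Then $\|y\|\le1$ and $\sqrt{x^\dagger P_ix}=\|Z_i^\dagger y\|$. By (S10), $\|\delta y\|\le\|B\|_{\rm op}\|\delta B\|$. Differentiating first $Z_i$ and then $y$ gives

$$
\big|\,\delta\|Z_i^\dagger y\|\,\big|\le\Big(\sqrt{f_i(y)}+\|Z\|_{\rm op}\|B\|_{\rm op}\Big)\|\delta B\| .
$$

The map $S^{-1/2}$ preserves dimensions, and $\|Z\|_{\rm op}^2=1+\|B\|_{\rm op}^2$. We can therefore choose $\Phi$ with $\mathbb E\Phi\le C(\Psi_a(\gamma)+\gamma n)$.

*Separation.* Let $k=d-s\ge t$ and $Q_i=Z_iZ_i^\dagger$. On a $k$-dimensional subspace of $\ker A_i^\dagger$, the compression of $Q_i$ is $YY^\dagger$, where $Y$ is a $k\times t$ Gaussian matrix of variance $v$. Use primes for an independent copy, and put $\Delta=YY^\dagger-Y'Y'^\dagger$. Then $\mathbb E\|\Delta\|^2=2v^2k^2t$.

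The bound $\|\Delta\|\le\sqrt t(\|Y\|_{\rm op}^2+\|Y'\|_{\rm op}^2)$ gives $\mathbb E\|\Delta\|^4\le Cv^4k^4t^2$. Hölder's inequality then implies $(\mathbb E\|\Delta\|^{1/2})^2\ge cvk\sqrt t$. By (S1) and Cauchy–Schwarz,

$$
\mathbb E\,b(Q_i,Q_i')\ge\frac{(\mathbb E\|\Delta\|^{1/2})^2}{2\,\mathbb E\|Y\|_{\rm op}}\ge c\sqrt{vkt}.
$$

Jensen's inequality yields $\mathbb E\mathcal D(Q,Q')\ge c\sqrt{vntk}$.

The normalization in (S9) costs

$$\mathcal D(P,Q)\le\|(S^{-1/2}-I)Z\|=\|I-S^{1/2}\|\le\|B\|_{\rm op}\|B\|,$$

whose mean is at most $C\sqrt{\gamma\,vntd}$. The first condition in (S11) thus ensures $\mathbb E\mathcal D(P,P')\ge c\sqrt{vntk}$.

By the second condition, Lemma 4 gives $\mathbb E\mathcal D(\hat P,P)\ge c\sqrt{vntk}$. Square this bound and apply (S4). ∎

### C. How many outcomes one probe can serve

**Lemma 6.** *For each of the following bounds, $A$ can be chosen independently of $\gamma$ so that the bound holds.*

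*(a) If $s\ge2$, then $\Psi_1(\gamma)\le C(d/s+\gamma n)$.*

*(b) If $s=1$, then $\Psi_1(\gamma)\le C\lambda(d+\gamma n)$, where $\lambda=\log(2en/d)$.*

*(c) If $a\le s$, then $\limsup_{\gamma\to0}\Psi_a(\gamma)\le m_*:=a(d-a)/(s-a+1)$.*

*Proof.* Take $A=(\Gamma\Gamma^\dagger)^{-1/2}\Gamma$, where $\Gamma$ is a standard $d\times ns$ Gaussian matrix. Write $B=\sqrt vH$. For an index set $\mathcal S$, let $\Gamma_{\mathcal S}$ and $H_{\mathcal S}$ collect the corresponding blocks. For $2d/s\le m\le n$, define

$$
u_m=\max_{|\mathcal S|=m}\frac{\|H_{\mathcal S}\|_{\rm op}^2}{s_{\min}(\Gamma_{\mathcal S})^2}.
$$

Bound the maximum by the $\ell^p$ norm with $p=ms-d$. Independence, (S5) and Lemma 1 give

$$
\mathbb Eu_m\le C\binom nm^{1/p}\le C(en/m)^{m/(ms-d)}.\tag{S12}
$$

Fix $y\ne0$, and let $\mathcal S$ index the $m$ largest values of $f_i(y)$. Since $\|A_{\mathcal S}^\dagger y\|\ge s_{\min}(\Gamma_{\mathcal S})\|y\|/\|\Gamma\|_{\rm op}>0$, the $m$th largest value satisfies

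$$
\min_{i\in\mathcal S}f_i(y)\le\frac{\|B_{\mathcal S}^\dagger y\|^2}{\|A_{\mathcal S}^\dagger y\|^2}\le v\|\Gamma\|_{\rm op}^2u_m .
$$

Fix a real $m_0\ge2d/s$. By Markov's inequality, there is a realization of $\Gamma$ such that $\|\Gamma\|_{\rm op}^2\le Cns$ and $\mathbb E_H\sum_{m\ge m_0}u_m$ is at most three times its mean. For this realization,

$$
\Psi_1(\gamma)\le m_0+C\gamma\sum_{m_0\le m\le n}(en/m)^{m/(ms-d)} .
$$

For (a), take $m_0=4d/s$. Each exponent is at most $2/3$, so the sum is at most $Cn$. For (b), take $m_0=2\lambda d$. Each exponent is at most $1+1/\lambda$, so each term is at most $e^2n/m$ and the sum is at most $Cn\lambda$.

For (c), fix an $a$-dimensional subspace $E$. The matrices $\Gamma_i^\dagger$ that are not injective on $E$ form an algebraic set of complex codimension $s-a+1$. The Grassmannian of such subspaces has complex dimension $a(d-a)$. By counting dimensions, almost every $\Gamma$ has the following property: on every such $E$, at most $m_*$ of the maps $\Gamma_i^\dagger$ fail to be injective. The maps $A_i^\dagger$ inherit this property.

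If $n\le m_*$, the claim is trivial. Otherwise, consider the $(\lfloor m_*\rfloor+1)$th smallest of the numbers $s_{\min}(A_i^\dagger|_E)$. It is positive and continuous in $E$, so by compactness it exceeds some $\tau>0$. Hence $\Psi_a(\gamma)\le m_*+Cn\gamma/\tau^2$. ∎

### D. Proofs of the lower bounds in Theorems 1 and 2

**The case $nr\ge2d$.** First take $s=\lceil r/2\rceil$ and $t=\lfloor r/2\rfloor$. Then $ns\ge d$, $t\ge r/3$ and $d-s\ge d/3$. Lemma 5 gives $R_a(N)\ge c\gamma$ whenever

$$\gamma\le c,\qquad\gamma N(\Psi_a(\gamma)+\gamma n)\le c\,n^2r^2d .$$

The trivial bound $\Psi_a\le n$ permits $\gamma=c\min\{1,ndr^2/N\}$. This proves the lower bound in Theorem 2(i).

For $a=1$ and $r\ge3$, Lemma 6(a) permits $\gamma=c\psi(N)$. For $r=2$, Lemma 6(b) permits $\gamma=c\psi(N)/\lambda$. These are the lower bounds in Theorem 1.

For Theorem 2(iii), take $t=\lceil(r-a)/2\rceil$ and $s=r-t$. Then $s\ge\max\{a,t,r/2\}$ and $m_*\ge1$. By Lemma 6(c), the choice $\gamma=c\,n^2st(d-s)/(m_*N)$ satisfies (S11) for all large $N$. Therefore

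$$
\liminf_{N\to\infty}NR_a(N)\ge c\,\frac{n^2t^2(d-s)^2(s-a+1)}{ad(d-a)} .
$$

Both $t$ and $s-a+1$ are at least $(r-a)/2$, and $d-s\ge(d-a)/2$. The claim follows.

**The case $d\le nr<2d$.** Here $n^2r^3\le2ndr^2$, so all the lower bounds follow from the one in Theorem 2(i). We prove that bound with projective detectors.

Since $n<d$, we can split the coordinates into $n$ nonempty blocks of sizes $\lfloor d/n\rfloor$ or $\lceil d/n\rceil\le r$. Let the first $\lfloor n/2\rfloor$ blocks have total size $d_1$, and put $d_2=d-d_1$. Both numbers are at least $d/6$. For a $d_1\times d_2$ Gaussian matrix $B$ of variance $v=\gamma/d$, use (S9) with the corresponding column blocks of

$$
Z=\begin{pmatrix}I&B\\-B^\dagger&I\end{pmatrix},\qquad S=(I+BB^\dagger)\oplus(I+B^\dagger B).
$$

By (S10), $S^{-1/2}Z$ is $\sqrt2$-Lipschitz in $B$. Lemma 4 thus applies with $\Phi=2n$.

The first $\lfloor n/2\rfloor$ elements sum to a projector $\Pi$ with off-diagonal block $-(I+BB^\dagger)^{-1}B$. Concatenating factors and using (S1), we obtain

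$$
\mathcal D(P,P')\ge b(\Pi,\Pi')\ge\tfrac12\big(\|B-B'\|-\|B\|_{\rm op}^2\|B\|-\|B'\|_{\rm op}^2\|B'\|\big).
$$

For $\gamma\le c$, the right side has mean at least $c\sqrt{\gamma d}$. Lemma 4 and (S4) give $R_a(N)\ge c\gamma$ for $\gamma=c\min\{1,d^3/(nN)\}$. Finally, $d^3/n\ge ndr^2/4$. ∎

## III. Adaptive detector tomography

### A. Shared support estimation

**Lemma 7.** *Let $G\subseteq\mathbb C^d$ be a subspace with $\dim G\le D$, where $1\le D\le nr$. Let $V_i\subseteq G$ be known subspaces of dimension at most $r$, and put $A_i=\Pi_G\sqrt{P_i}$. Fix $0<\eta\le1$ and $M>0$.*

*There is a subspace $G'\subseteq G$ of dimension at most $D/2$, computable from the known data, with the following property. At most $M$ ancilla-free probes yield subspaces $L_i\subseteq G\ominus G'$ of dimension at most $4r/\eta^2$ such that*

$$
\mathbb E\sum_i\operatorname{dist}^2(A_i,L_i\oplus G')\le16\eta^2\sum_i\operatorname{dist}^2(A_i,V_i)+\frac{Cn^2r^3D}{\eta^5M}.
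$$

*Proof.* Put

$$q=\Big\lceil\frac{2nr}{\eta D}\Big\rceil\le\frac{3nr}{\eta D},\qquad T=\lceil\eta^{-2}\rceil\le\frac2{\eta^2}.$$

*The experiment.* Colour the outcomes independently and uniformly with $q$ colours. For each colour, let $W$ be the sum of the $V_j$ of that colour. If $G\ominus W\ne0$, send $M/(qT)$ uniform probes from it. Repeat with $T$ independent colourings.

For outcome $i$ and repetition $k$, let $W_{ik}$ be the subspace associated with its colour. Let $L_{ik}$ be the range obtained by applying Lemma 2 to those probes, or zero if $G\ominus W_{ik}=0$.

Put $Y_i=(I-\Pi_{V_i})A_i$. Since $V_i\subseteq W_{ik}$, the matrix $(I-\Pi_{W_{ik}})Y_i$ is a factor of the compression of $P_i$ to $G\ominus W_{ik}$. By (S8),

$$
\mathbb E\operatorname{dist}^2\big((I-\Pi_{W_{ik}})Y_i,L_{ik}\big)\le\eta^2\|Y_i\|^2+\frac{Cr^2D^2qT}{\eta^2M}.\tag{S13}
$$

*The hidden directions.* Form $W^\circ$ by summing a random collection of the $V_j$, each included independently with probability $1/q$. Then $W_{ik}$ has the law of $W^\circ+V_i$. Hence

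$$
\mathbb E\,\Pi_{W_{ik}}=K+K_i,\qquad K=\mathbb E\,\Pi_{W^\circ},\qquad K_i=\mathbb E\,\Pi_{(W^\circ+V_i)\ominus W^\circ}.
$$

These known operators are positive semidefinite, with $\operatorname{Tr}K\le nr/q$ and $\operatorname{Tr}K_i\le r$. Let $G'$ and $J_i$ be the spectral subspaces of $K$ and $K_i$ for eigenvalues above $\eta$. Then $\dim G'\le nr/(q\eta)\le D/2$ and $\dim J_i\le r/\eta$.

*The error.* Decompose

$$
Y_i=\frac1T\sum_k(I-\Pi_{W_{ik}})Y_i+\frac1T\sum_k(\Pi_{W_{ik}}-\mathbb E\Pi_{W_{ik}})Y_i+KY_i+K_iY_i .
$$

By convexity, the mean squared distance of the first term from $\sum_kL_{ik}$ obeys the bound in (S13). By independence of the colourings, the second term has mean squared norm at most $\|Y_i\|^2/T\le\eta^2\|Y_i\|^2$. The last two terms are within $\eta\|Y_i\|$ of $G'$ and $J_i$, respectively.

Let $L_i$ be the projection of $V_i+J_i+\sum_kL_{ik}$ onto $G\ominus G'$. Its dimension is at most $r(1+1/\eta+T)\le4r/\eta^2$. The space $L_i\oplus G'$ contains $V_i$, $J_i$ and every $L_{ik}$. Therefore

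$$
\mathbb E\operatorname{dist}^2(A_i,L_i\oplus G')\le16\eta^2\|Y_i\|^2+\frac{Cr^2D^2qT}{\eta^2M}.
$$

Sum over $i$ and insert the bounds on $q$ and $T$. ∎

**Proposition 1.** *Let $V_i\subseteq\mathbb C^d$ be known subspaces of dimension at most $r$, and let $0<\eta\le1$. At most $M$ ancilla-free probes yield subspaces $U_i\supseteq V_i$ with $(\dim U_i)^4\le C\eta^{-8}r^3d$ and*

$$
\mathbb E\sum_i\operatorname{dist}^2(\sqrt{P_i},U_i)\le C\eta^2\sum_i\operatorname{dist}^2(\sqrt{P_i},V_i)+\frac{Cn^2r^3d}{\eta^5M}.
$$

*Proof.* Put $\ell=\lceil\log_2(d/r)\rceil$ and $G_1=\mathbb C^d$. For $j=1,\dots,\ell$, apply Lemma 7 to $G_j$ and the subspaces $\Pi_{G_j}V_i$, with parameters

$$D_j=2^{1-j}d,\qquad\eta_j=\eta/j,\qquad M_j=M/(2j^2).$$

Call the resulting subspaces $G_{j+1}$ and $L_i^{(j)}$. The budgets sum to at most $M$, and $\dim G_{\ell+1}\le r$. Set

$$U_i=V_i+G_{\ell+1}+\sum_jL_i^{(j)} .$$

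Its dimension is at most $2r+4r\ell^3/\eta^2\le C\eta^{-2}r(d/r)^{1/4}$.

The layers $G_j\ominus G_{j+1}$ are mutually orthogonal, so

$$
\operatorname{dist}^2(\sqrt{P_i},U_i)\le\sum_j\operatorname{dist}^2(\Pi_{G_j}\sqrt{P_i},\,L_i^{(j)}\oplus G_{j+1}).
$$

Also $\operatorname{dist}(\Pi_{G_j}\sqrt{P_i},\Pi_{G_j}V_i)\le\operatorname{dist}(\sqrt{P_i},V_i)$. The claim follows because $\sum_jj^{-2}$ and $\sum_jj^72^{-j}$ converge. ∎

### B. Proof of the upper bound in Theorem 1

**Static probes.** Send $N$ uniform probes in $\mathbb C^d$, and apply (S7) to every element. Since $b^2\le\|\cdot\|_1$ and $\sum_i\sqrt{\operatorname{Tr}P_i}\le\sqrt{nd}$, the estimates satisfy

$$
\frac1d\,\mathbb E\mathcal D^2(Q,P)\le C\Big(\sqrt{\frac{ndr^2}N}+\frac{ndr}N\Big).
$$

When $N\ge ndr^2$, the first term dominates. Normalization and (S4) give $R_1(N)\le C\min\{1,\sqrt{ndr^2/N}\}$.

**Adaptive probes.** Consider one stage of Algorithm 1, starting from estimates $Q_i$ of rank at most $r$. Write $\mathcal E=\mathbb E\mathcal D^2(Q,P)$, and let $C_\eta$ denote constants depending only on $\eta$. Each bound below is applied conditionally on the earlier data and then averaged.

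Apply Proposition 1 with $V_i=\operatorname{ran}Q_i$, and put $P_i'=\Pi_{U_i}P_i\Pi_{U_i}$. By (S2),

$$\mathbb E\mathcal D^2(P',P)\le C\eta^2\mathcal E+C_\eta n^2r^3d/M .$$

Since $Q_i$ is supported on $U_i$, (S1) gives $b(Q_i,P_i')\le b(Q_i,P_i)$. Apply Lemma 3 on each $U_i$, with $\sigma=Q_i$ and $M/n$ probes. The dimension bound in Proposition 1 shows that the results satisfy

$$\mathbb E\mathcal D^2(\tilde Q,P')\le\eta^2\mathcal E+C_\eta n^2r^3d/M .$$

After rank truncation, the new mean error is at most $C\eta^2\mathcal E+C_\eta n^2r^3d/M$. Fixing a small absolute $\eta$, we obtain

$$
\mathcal E_{\rm new}\le\mathcal E/4+\Xi/M\tag{S14}
$$

with $\Xi=Cn^2r^3d$.

The initial error is $d\le\Xi$. By induction, the error after the stage $M=2^k$ is at most $2\Xi/2^k$. The first $k$ stages use fewer than $2^{k+2}$ probes. Thus $N$ uses give mean error at most $C\Xi/N$. Normalization and (S4) yield $R_1(N)\le Cn^2r^3/N$. ∎

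### C. Proof of the upper bound in Theorem 2(i)

It suffices to establish (S14) with $\Xi=Cnd^2r^2$, using the detector at most $2M$ times.

If $d\le4r$, then $a\ge d$. Apply Lemma 3 on $\mathbb C^d$ to all elements simultaneously, as described in Supplementary Section I-C, and truncate the ranks. The additive error is $Cnd^4/M\le Cnd^2r^2/M$.

Now let $d>4r$, and use an ancilla of dimension $4r$. Put $V_i=\operatorname{ran}Q_i$.

*Step 1.* For each of $M$ uses, draw a new uniformly random subspace $E$ of dimension $4r$. Let $\mu_i$ mix the uniform laws on $E\cap V_i^\perp$ and on its orthogonal complement in $E$, with weights proportional to their dimensions. This law is isotropic on $E$. Almost surely, the first weight is $w_i=1-\dim V_i/(4r)\ge3/4$.

Keep only the returned vectors from the first component. By unitary invariance, the result is $M$ trials of $w_iP_i$ with the uniform law on $V_i^\perp$. Lemma 2 gives a subspace $U_i\supseteq V_i$, which we enlarge to dimension exactly $2r$, with

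$$
\mathbb E\operatorname{dist}^2(\sqrt{P_i},U_i)\le\eta^2b^2(Q_i,P_i)+C_\eta d^2r^2/M .\tag{S15}
$$

*Step 2.* We use a random sketch, as in randomized least squares [22]. Draw one independent Haar isometry $X:\mathbb C^{4r}\to\mathbb C^d$. With $M$ uses, apply Lemma 3 simultaneously to all $X^\dagger P_iX$, starting from $X^\dagger Q_iX$. Call the results $\hat C_i$.

Let $O_i$ be an isometry onto $U_i$, and put $T_i=O_i(X^\dagger O_i)^+$, where $+$ denotes the pseudoinverse. Almost surely, $T_iX^\dagger$ is the identity on $U_i$. Set $\tilde Q_i=T_i\hat C_iT_i^\dagger$ and $Y_i=(I-\Pi_{U_i})\sqrt{P_i}$. Then

$$
b(\tilde Q_i,P_i)\le\|T_i\|_{\rm op}\,b(\hat C_i,X^\dagger P_iX)+\|T_i\|_{\rm op}\|X^\dagger Y_i\|+\|Y_i\| .\tag{S16}
$$

The matrix $X^\dagger O_i$ has the law of $\Gamma_1(\Gamma^\dagger\Gamma)^{-1/2}$, where $\Gamma$ is a standard $d\times2r$ Gaussian matrix and $\Gamma_1$ consists of its first $4r$ rows. Since $2r\ge4$, Lemma 1, (S5) and Cauchy–Schwarz give $\mathbb E\|T_i\|_{\rm op}^4\le C(d/r)^2$.

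For a fixed matrix $Y$, Minkowski's inequality gives $\mathbb E\|X^\dagger Y\|^4\le C(r/d)^2\|Y\|^4$. Hence

$$\mathbb E\big[\|T_i\|_{\rm op}^2\|X^\dagger Y\|^2\big]\le C\|Y\|^2 .$$

Apply this to $Y_i$ and to the difference of optimally aligned factors of $Q_i$ and $P_i$. Conditionally on Step 1, Lemma 3 and (S16) then give

$$
\mathbb E\,b^2(\tilde Q_i,P_i)\le C\eta^2b^2(Q_i,P_i)+C_\eta dr^3/M+C\|Y_i\|^2 .
$$

Insert (S15), sum over $i$, and truncate the ranks. A small absolute $\eta$ gives (S14), and the same doubling argument completes the proof. ∎

### D. Proof of Theorem 2(ii)

Write $P_E=\Pi_EP\Pi_E$.

**Lemma 8.** *There is a finite family $\mathcal F$ of $r$-dimensional subspaces, depending only on $d$ and $r$, such that*

$$b(P,Q)\le C_d\max_{E\in\mathcal F}b(P_E,Q_E)$$

*for all $P,Q\ge0$ of rank at most $r$.*

*Proof.* A sufficiently fine net $\mathcal F$ of the Grassmannian has the following property. For any orthonormal $g_1,\dots,g_j$ with $j\le r$, some $E\in\mathcal F$ contains a unit vector that is orthogonal to $g_1,\dots,g_{j-1}$ and within $1/4$ of $g_j$. Indeed, choose $E$ nearly containing these vectors, apply Gram–Schmidt to $\Pi_Eg_1,\dots,\Pi_Eg_j$, and take the last vector.

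Let $h>0$ be any upper bound on $\max_Eb(P_E,Q_E)$. Write $P=\operatorname{diag}(p_1,\dots,p_d)$ in decreasing order, and put $\Delta=Q-P$. Let $\Delta^{(j)}$ be the compression of $\Delta$ to $\operatorname{span}(e_j,\dots,e_d)$.

For $j\le r$, the unit vectors of this span that belong to members of $\mathcal F$ form a $1/4$-net of its sphere. By (S1), each such vector satisfies $|\sqrt{x^\dagger Qx}-\sqrt{x^\dagger Px}|\le h$, and also $x^\dagger Px\le p_j$. Therefore

$$
\|\Delta^{(j)}\|_{\rm op}\le2h(2\sqrt{p_j}+h),\qquad j\le r .\tag{S17}
$$

Let $k\le r$ be the number of indices with $\sqrt{p_j}>12dh$. For $j\le k$ and $l\ge j$, (S17) gives $|\Delta_{lj}|\le6h\sqrt{p_j}$. For $j\le k$, set

$$X_{jj}=\frac{\Delta_{jj}}{2\sqrt{p_j}},\qquad X_{lj}=\frac{\Delta_{lj}}{\sqrt{p_j}}\quad(l>j),$$

and let all other entries vanish. Then $\|X\|\le6dh$ and

$$\Delta=\sqrt PX^\dagger+X\sqrt P+\Delta^{(k+1)},$$

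where $\Delta^{(d+1)}=0$. By (S3), it remains to show that $\|\Delta^{(k+1)}\|_1\le C_dh^2$.

If $k<r$, this follows from (S17). If $k=r<d$, split the matrices into blocks after coordinate $r$, and put $\Lambda=\operatorname{diag}(p_1,\dots,p_r)$. Every entry of $\Lambda^{-1/2}\Delta_{11}\Lambda^{-1/2}$ has modulus at most $1/(2d)$. Thus $Q_{11}\ge\Lambda/2$. Since $\operatorname{rank}Q\le r$, the Schur complement of $Q_{11}$ vanishes, and

$$
\|\Delta^{(r+1)}\|_1=\operatorname{Tr}Q_{22}=\operatorname{Tr}(\Delta_{21}Q_{11}^{-1}\Delta_{12})\le2\|\Lambda^{-1/2}\Delta_{12}\|^2\le72d^2h^2 .\qquad∎
$$

To prove Theorem 2(ii), allocate $N/|\mathcal F|$ uses to each $E\in\mathcal F$. An ancilla of dimension $r$ allows Lemma 3 to be applied on $E$ to all elements simultaneously. The doubling argument after (S14), with $\Xi=Cnr^4$, gives estimates satisfying

$$
\mathbb E\sum_{E\in\mathcal F}\sum_ib^2(\hat C_{i,E},P_{i,E})\le Cnr^4|\mathcal F|^2/N .
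$$

Choose $\hat P\in\mathcal P$ to minimize $\sum_{E,i}b^2(\hat C_{i,E},\hat P_{i,E})$. The true detector is feasible. Lemma 8 and the triangle inequality therefore give

$$
\mathbb E\,\mathcal D^2(\hat P,P)\le C_d\,\mathbb E\sum_{E,i}b^2(\hat C_{i,E},P_{i,E})\le C_d\,n/N .
$$

Equation (S4) completes the proof. ∎
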